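# Convergence of the Local Regularization Method for Complementarity and Vanishing Constraints under Error Bounds and Inexact Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local regularization method of Steffensen and Ulbrich has C-stationary limits for mathematical programs with equilibrium constraints (MPECs), and T-stationary limits for those with vanishing constraints (MPVCs), if the subproblems are solved exactly and a CPLD-type condition holds. For inexact solutions, only weak stationarity was known. We relax both requirements. First, we introduce a constraint qualification that is strictly weaker than the tailored versions of CPLD and quasinormality. It holds if and only if the regularized problems satisfy a local error bound that is uniform in the regularization functions and parameters. Under this condition, limits of exact KKT points are C- or T-stationary. Second, if the constraints have locally Lipschitz gradients, the same is true for approximate KKT points that pass a stopping test in which the residual is weighted by the multipliers. This test also suffices under AC-regularity. Examples show that neither its order nor the exponent of its weight can be relaxed in general.

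**Key Words:** Mathematical programs with equilibrium constraints, Mathematical programs with vanishing constraints, Local regularization, Error bound, Inexact KKT points.

## 1 Introduction

This paper deals with the *mathematical program with equilibrium constraints* (MPEC)

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0\ \ (i=1,\dots,l)\tag{1}$$

and the *mathematical program with vanishing constraints* (MPVC)

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ H_i(x)\ge0,\ G_i(x)H_i(x)\le0\ \ (i=1,\dots,l).\tag{2}$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$ are continuously differentiable.

Regularization methods replace these degenerate problems by nonlinear programs depending on a parameter $t\downarrow0$. The global method of Scholtes [18] requires $G_i(x)H_i(x)\le t$. The local method of Steffensen and Ulbrich [19] enlarges the feasible set only where both $G_i$ and $H_i$ are small.

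For the local method, limits of exact KKT points were shown in [19] to be C-stationary under MPEC-CRCQ. Hoheisel, Kanzow, and Schwartz [8, Theorem 3.4] weakened this assumption to MPEC-CPLD. They also carried the method over to MPVCs and obtained weakly stationary limits under MPVC-CPLD [8, Theorem 4.12]. These limits are in fact T-stationary [10, Theorem 3.5]. The theory of sequential optimality conditions [1, 15, 17] provides a further sufficient condition, AC-regularity, since exact KKT sequences have the sign pattern required there. The existence of multipliers for the regularized MPECs was established in [9] under MPEC-LICQ.

The picture changes if the subproblems are solved only approximately. Kanzow and Schwartz [13] showed that C-stationarity can then be lost, and that only weak stationarity remains. The corresponding weak stationarity result for MPVCs, under MPVC-MFCQ, is [10, Theorem 3.6]. For a related scheme, Lämmel and Shikhman [14] address the underlying cancellation of multipliers by changing the description of the regularized set.

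We leave the local method as it is and improve the convergence theorems of [8] in two directions.

- **Weaker assumption.** We replace CPLD by the *descent constraint qualification* (DCQ). It consists of one error bound and finitely many linear systems at the limit point. It follows from CPLD and from quasinormality, and it can hold when these conditions and AC-regularity all fail. DCQ is necessary and sufficient for an error bound that is uniform over all local regularizations (Theorem 3.3). In particular, it guarantees that nearby local minimizers of the subproblems have uniformly bounded multipliers.
- **Inexact subproblem solutions.** Let $\varepsilon$ be the feasibility and complementarity residual of an approximate KKT point. Let $M$ be one plus the size of its multipliers, where those of the regularized constraints are divided by $t$. If the gradient of the Lagrangian and the product $M\varepsilon$ tend to zero, then the limit is C-stationary for (1) and T-stationary for (2). This holds under DCQ if the points are exact or the constraint gradients are locally Lipschitz, and it also holds under AC-regularity (Theorem 4.1).

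Several of our tools are standard. Uniform error bounds are known as Robinson stability [6], and their derivation by perturbed minimization goes back to Ioffe [11]. The use of least-norm multipliers is taken from Bertsekas and Ozdaglar [4], and the residual $\varepsilon$ contains the products used in the complementary approximate KKT condition of [3].

Section 2 collects background material. Section 3 introduces DCQ and proves the uniform error bound. Section 4 contains the convergence theorem and examples showing its limits. Section 5 has some final remarks.

We write $\|\cdot\|$ for the Euclidean norm and $y_+$ for the componentwise positive part of $y$. For a vector-valued function $F$, the matrix $\nabla F(x)$ has the columns $\nabla F_j(x)$. The polar of the Bouligand tangent cone of a set $S$ at $x$ is $\mathcal T_S(x)^\circ$.

## 2 Preliminaries

### 2.1 Error Bounds for Standard Problems

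Let $S=\{x\mid F(x)\le0,\ h(x)=0\}$ with continuously differentiable $F$ and $h$. This system has a *local error bound* at $x\in S$ with constant $\kappa$ if

$$\operatorname{dist}(y,S)\le\kappa\big(\|F(y)_+\|_1+\|h(y)\|_1\big)\quad\text{for all } y \text{ near } x.$$

The next fact is well known, cf. [7]. We include a proof because the constant matters.

**Lemma 2.1** *Let the system have a local error bound at $x\in S$ with constant $\kappa$, and let $v\in\mathcal T_S(x)^\circ$. Then there are $\xi\ge0$ and $\mu$ with*

$$v=\nabla F(x)\xi+\nabla h(x)\mu,\qquad \xi^TF(x)=0,\qquad\|(\xi,\mu)\|_\infty\le\kappa\|v\|.$$

**Proof.** For $d\in\mathbb R^n$, put
$$\varrho(d):=\sum_{j:F_j(x)=0}(\nabla F_j(x)^Td)_++\|\nabla h(x)^Td\|_1 .$$
If $y_s$ is a projection of $x+sd$ onto $S$, then $\|y_s-x-sd\|\le\kappa s\varrho(d)+o(s)$ for $s\downarrow0$. Hence $(y_s-x)/s$ has an accumulation point $e\in\mathcal T_S(x)$ with $\|e-d\|\le\kappa\varrho(d)$, and
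$$v^Td\le v^T(d-e)\le\kappa\|v\|\varrho(d).$$
Now $\varrho$ is the support function of the compact convex set of all vectors $\nabla F(x)\xi+\nabla h(x)\mu$ with $\xi\ge0$, $\xi^TF(x)=0$ and $\|(\xi,\mu)\|_\infty\le1$. Therefore $v$ belongs to $\kappa\|v\|$ times this set. $\square$

The inclusion $v\in\mathcal T_S(x)^\circ$ holds if $v=-\nabla Q(x)$ and $x$ is a local minimizer of a smooth function $Q$ on $S$. It also holds if $v=\nabla F(x)\xi+\nabla h(x)\mu$ with some $\xi\geq0$ satisfying $\xi^TF(x)=0$.

The system satisfies *CPLD* at $x$ if every family of gradients of active inequalities and equalities that is positive-linearly dependent at $x$ stays linearly dependent near $x$. It is *quasinormal* at $x$ if there is no $(\xi,\mu)\ne0$ with $\xi\ge0$ and $\nabla F(x)\xi+\nabla h(x)\mu=0$ for which some sequence $y^k\to x$ satisfies $F_j(y^k)>0$ whenever $\xi_j>0$, and $\mu_jh_j(y^k)>0$ whenever $\mu_j\neq0$. CPLD implies quasinormality [2].

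### 2.2 Regularization Functions

**Definition 2.2** ([19]) *A* regularization function *is a twice continuously differentiable $\theta:[-1,1]\to\mathbb R$ with $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, $\theta''(\pm1)=0$, and $\theta''>0$ on $(-1,1)$.*

For such a $\theta$ and $t>0$, we call

$$\varphi(u):=\begin{cases}t\,\theta(u/t),&|u|<t,\\ |u|,&|u|\ge t,\end{cases}$$

a *profile of width $t$*. We write $\Theta:=\max\theta''$.

**Lemma 2.3** *Let $\varphi$ be a profile of width $t$. For $a,b\in\mathbb R$, let $\Psi:=a+b-\varphi(a-b)$, and let $\alpha:=1-\varphi'(a-b)$ and $\beta:=1+\varphi'(a-b)$ be its partial derivatives. Then:*

*(a) $\alpha,\beta\ge0$, $\alpha+\beta=2$, and $\varphi'$ is Lipschitz continuous with constant $\Theta/t$;*

*(b) $2\min\{a,b\}-t\le\Psi\le2\min\{a,b\}$, with equality on the right if and only if $|a-b|\ge t$;*

*(c) $\alpha^2\le\frac{2\Theta}t(2b-\Psi)$ and $\beta^2\le\frac{2\Theta}t(2a-\Psi)$.*

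**Proof.** The function $\varphi$ is twice continuously differentiable with $0\le\varphi''\le\Theta/t$. Strict convexity on $[-t,t]$ gives $|u|<\varphi(u)\le t$ for $|u|<t$. This proves (a) and (b).

A nonnegative function $w$ on $\mathbb R$ whose derivative has Lipschitz constant $L$ satisfies
$$0\le w\big(u-w'(u)/L\big)\le w(u)-w'(u)^2/(2L).$$
Applying this to $w(u)=\varphi(u)\mp u$ at $u=a-b$ gives (c). $\square$

### 2.3 Preliminaries on MPECs and MPVCs

We treat both problems at once. Put $c:=(g,-G,-H)$ for the MPEC and $c:=(g,-H)$ for the MPVC. In both cases, the constraints are equivalent to

$$c(x)\le0,\qquad h(x)=0,\qquad\min\{G_i(x),H_i(x)\}\le0\quad(i=1,\dots,l).$$

Given a tuple $\varphi=(\varphi_1,\dots,\varphi_l)$ of profiles, define

$$\Phi_i(x):=G_i(x)+H_i(x)-\varphi_i\big(G_i(x)-H_i(x)\big).$$

Then $\nabla\Phi_i=\alpha_i\nabla G_i+\beta_i\nabla H_i$, with $\alpha_i,\beta_i$ as in Lemma 2.3. The regularized problem is

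$$\min f(x)\quad\text{s.t.}\quad c(x)\le0,\ \ h(x)=0,\ \ \Phi(x)\le0.\tag{3}$$

Its feasible set $X(\varphi)$ contains the original feasible set, and its residual is

$$r_\varphi(x):=\|c(x)_+\|_1+\|h(x)\|_1+\|\Phi(x)_+\|_1 .$$

Let $\mathcal P(\tau)$ be the set of all tuples of profiles of widths at most $\tau$. The method of [8, 19] fixes $\theta$ and uses the profile of width $t$ for every $i$. In that case, we denote (3) by $P(t)$ and write $X(t)$ and $r_t$.

For a feasible point $x^*$, we use the index sets $I_{00},I_{0+},I_{+0},I_{0-},I_{+-}$ of [8]. The first subscript is the sign of $H_i(x^*)$ and the second is the sign of $G_i(x^*)$. The last two sets are empty for an MPEC.

Let $\mathcal M$ be the closed cone of all $\pi=(\lambda,\mu,\gamma,\nu)$ such that

- $\lambda\ge0$ and $\lambda^Tg(x^*)=0$;
- $\gamma_i=0$ if $G_i(x^*)\ne0$, and $\nu_i=0$ if $H_i(x^*)\ne0$;
- $\gamma_i\nu_i\ge0$ for $i\in I_{00}$;
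- in the MPVC case, additionally, $\gamma\le0$, and $\nu_i\ge0$ for $i\in I_{0-}$.

Furthermore, put

$$D(x;\pi):=\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)\gamma-\nabla H(x)\nu,\qquad K(x):=\{D(x;\pi)\mid\pi\in\mathcal M\}.$$

**Definition 2.4** *If $-\nabla f(x^*)\in K(x^*)$, then $x^*$ is called* C-stationary *for (1) and* T-stationary *for (2). If this holds after dropping the conditions $\gamma_i\nu_i\ge0$, then $x^*$ is* weakly stationary.

For MPVCs, this is the notion of [5], with $\eta^G=-\gamma$ and $\eta^H=\nu$ in the notation of [8, 10].

**Definition 2.5** *The feasible point $x^*$ satisfies*

*(a)* MPEC-CPLD *if CPLD holds for the system $g\le0$, $h=0$, $G_i=0$ $(i\in I_{00}\cup I_{+0})$, $H_i=0$ $(i\in I_{00}\cup I_{0+})$;*

*(b)* MPVC-CPLD *if CPLD holds for the system $g\le0$, $h=0$, $G_i\le0$ $(i\in I_{00}\cup I_{+0})$, $H_i=0$ $(i\in I_{00}\cup I_{0+})$, $H_i\ge0$ $(i\in I_{0-})$;*

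*(c)* C-quasinormality *if there is no nonzero $\pi\in\mathcal M$ with $D(x^*;\pi)=0$ for which, along some sequence $y^k\to x^*$, each of the terms $\lambda_jg_j$, $\mu_jh_j$, $-\gamma_iG_i$, $-\nu_iH_i$ with a nonzero multiplier is positive;*

*(d)* AC-regularity *if $y^k\to x^*$, $v^k\in K(y^k)$ and $v^k\to v$ imply $v\in K(x^*)$.*

Condition (c) is the C-multiplier version of the MPEC quasinormality in [12]. Condition (d) is due to [1] for MPECs, and we use the same name for MPVCs. Every $\pi\in\mathcal M$ has the signs required of a multiplier for the system in (a) or (b), respectively. Hence, by [2], MPEC-CPLD and MPVC-CPLD imply C-quasinormality.

## 3 A Uniform Error Bound for the Regularized Problems

Throughout this section, $x^*$ is feasible for (1) or (2).

### 3.1 The Descent Constraint Qualification

Near $x^*$, the local method alters only the biactive constraints. We collect the remaining ones in

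$$\hat c:=(c,\,G_{I_{+0}},\,H_{I_{0+}}),\qquad Z:=\{x\mid\hat c(x)\le0,\ h(x)=0\},\qquad r_Z:=\|\hat c_+\|_1+\|h\|_1 .$$

For an MPEC, $Z$ agrees near $x^*$ with the feasible set of the usual relaxed nonlinear program.

By Lemma 2.3 (b), there are a closed ball $B$ around $x^*$ and $\tau_0>0$ such that, on $B$ and for all $\varphi\in\mathcal P(\tau_0)$,

$$\Phi_i=2G_i\ \ (i\in I_{+0}),\qquad\Phi_i=2H_i\ \ (i\in I_{0+}),\qquad\Phi_i\le2G_i<0\ \ (i\in I_{0-}\cup I_{+-}).\tag{4}$$

Consequently,

$$X(\varphi)\cap B=\{x\in Z\cap B\mid\Phi_i(x)\le0\ (i\in I_{00})\}.\tag{5}$$

For $x\in Z$, we record the active constraints and the violated biactive pairs:

$$A(x):=\{j\mid\hat c_j(x)=0\},\qquad J(x):=\{i\in I_{00}\mid G_i(x)>0,\ H_i(x)>0\}.$$

**Definition 3.1** *The* descent constraint qualification (DCQ) *holds at $x^*$ if the following two conditions are satisfied.*

*(D1) The system $\hat c\le0$, $h=0$ has a local error bound at $x^*$.*

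*(D2) For every $x\in Z$ sufficiently close to $x^*$, there is a $d\in\mathbb R^n$ with*

$$\nabla\hat c_j(x^*)^Td\le0\ \ (j\in A(x)),\qquad\nabla h(x^*)^Td=0,$$
$$\nabla G_i(x^*)^Td<0,\quad\nabla H_i(x^*)^Td<0\ \ (i\in J(x)).$$

Thus (D2) asks that both members of every violated pair can be decreased to first order. The point $x$ enters only through two index sets, so finitely many linear systems are involved. If $I_{00}=\emptyset$, then DCQ reduces to (D1).

**Lemma 3.2** *Condition (D2) fails if and only if there exist*

- *index sets $A,J$ and a sequence $z^k\to x^*$ in $Z$ with $A(z^k)=A$ and $J(z^k)=J$ for all $k$, and*
- *vectors $a,b\in\mathbb R^J_+$ with $(a,b)\ne0$, $\xi\in\mathbb R_+^A$, and $\mu\in\mathbb R^p$*

*such that*

$$\sum_{i\in J}\big(a_i\nabla G_i(x^*)+b_i\nabla H_i(x^*)\big)+\sum_{j\in A}\xi_j\nabla\hat c_j(x^*)+\nabla h(x^*)\mu=0.\tag{6}$$

**Proof.** There are only finitely many pairs $(A,J)$. For each of them, Motzkin's theorem states that the system in (D2) is unsolvable exactly if (6) has a solution of the stated kind. $\square$

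**Theorem 3.3** *The following statements are equivalent.*

*(a) DCQ holds at $x^*$.*

*(b) There are $\kappa,\tau>0$ and an open neighbourhood $U$ of $x^*$ such that*

$$\operatorname{dist}(x,X(\varphi))\le\kappa\,r_\varphi(x)\qquad\text{for all }x\in U\text{ and all }\varphi\in\mathcal P(\tau).\tag{7}$$

**Proof.** (a) ⇒ (b). For $\varphi\in\mathcal P(\tau_0)$, put $V_\varphi(x):=\|\Phi_{I_{00}}(x)_+\|$. This function is continuously differentiable wherever it is positive. By Lemma 2.3 (a), it is Lipschitz continuous on $B$ with a constant $L$ independent of $\varphi$.

*Step 1.* We claim that there is a $\kappa_1$ with
$$\operatorname{dist}(x,X(\varphi))\le\kappa_1V_\varphi(x)$$
for all $x\in Z$ near $x^*$ and all $\varphi\in\mathcal P(\tau_0)$, where the neighbourhood does not depend on $\varphi$.

Otherwise, there are $x^k\to x^*$ in $Z$ and $\varphi^k\in\mathcal P(\tau_0)$ such that, with $V_k:=V_{\varphi^k}$,

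$$\Delta_k:=\operatorname{dist}(x^k,X(\varphi^k))>k\,V_k(x^k).$$

Since $x^*\in X(\varphi^k)$, we have $\Delta_k\to0$. Let $z^k$ solve

$$\min\ V_k(z)+\frac4{k\Delta_k}\|z-x^k\|^2\quad\text{s.t.}\quad z\in Z.\tag{8}$$

Comparison with $x^k$ gives $\|z^k-x^k\|<\Delta_k/2$. Hence $z^k\to x^*$ and $z^k\notin X(\varphi^k)$. By (5), $V_k(z^k)>0$ for large $k$. The gradient $e^k$ of the quadratic term in (8) at $z^k$ satisfies $\|e^k\|\le4/k$, and

$$-\nabla V_k(z^k)-e^k\in\mathcal T_Z(z^k)^\circ,\qquad\nabla V_k(z^k)=\sum_{i\in I_{00}}w_i^k\big(\alpha_i^k\nabla G_i(z^k)+\beta_i^k\nabla H_i(z^k)\big).$$

Here $w^k:=\Phi_{I_{00}}(z^k)_+/V_k(z^k)$ is a nonnegative unit vector. If $w_i^k>0$, then $i\in J(z^k)$ by Lemma 2.3 (b).

The vectors $\nabla V_k(z^k)+e^k$ are bounded. By (D1) and Lemma 2.1, there are bounded $\xi^k\ge0$ and $\mu^k$, with $\xi^k$ supported on $A(z^k)$, such that

$$\nabla V_k(z^k)+e^k+\nabla\hat c(z^k)\xi^k+\nabla h(z^k)\mu^k=0 .$$

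Pass to a subsequence on which the index sets are constant and all coefficients converge. In the limit, we obtain (6) with $a_i=\lim w_i^k\alpha_i^k$ and $b_i=\lim w_i^k\beta_i^k$. Since $\alpha_i^k+\beta_i^k=2$ and $\|w^k\|=1$, we have $(a,b)\ne0$. By Lemma 3.2, this contradicts (D2).

*Step 2.* Let $x$ be any point near $x^*$, and let $z$ be a projection of $x$ onto $Z$. Then $\|z-x^*\|\le2\|x-x^*\|$, and $\|x-z\|\le\kappa_0r_Z(x)$ with the constant $\kappa_0$ from (D1). Step 1 gives

$$\operatorname{dist}(x,X(\varphi))\le\|x-z\|+\kappa_1V_\varphi(z)\le(1+\kappa_1L)\kappa_0\,r_Z(x)+\kappa_1V_\varphi(x).$$

By (4), $r_Z\le r_\varphi$ and $V_\varphi\le r_\varphi$ on $B$. This proves (7) with $\tau=\tau_0$.

(b) ⇒ (a). We may assume $\tau\le\tau_0$. Fix a profile $\varphi^0$ of width $\tau$.

*Step 3: (D1).* Take $\varphi_i=\varphi^0$ for all $i$. Then $\Phi_i(x^*)=-\varphi^0(0)<0$ for $i\in I_{00}$. Near $x^*$, the sets $X(\varphi)$ and $Z$ therefore coincide, and $r_\varphi\le2r_Z$. So (7) implies (D1).

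*Step 4: piecewise linear profiles.* For $|\sigma|<1$ and $0<s\le(1-|\sigma|)\tau/2$, let

$$\varphi_{\sigma,s}(u):=\max\{|u|,\ \sigma u+s\}.$$

This convex function equals $|u|$ for $|u|\ge\tau/2$. Let $\psi_\eta$ be its convolution with an even smooth probability density supported in $[-\eta,\eta]$, where $0<\eta<\min\{1,\tau/2\}$. Then $\psi_\eta$ is smooth and convex, and it equals $|u|$ for $|u|\ge\tau/2+\eta$. Hence $(1-\eta)\psi_\eta+\eta\varphi^0$ is a profile of width $\tau$. It converges uniformly to $\varphi_{\sigma,s}$ as $\eta\downarrow0$.

Taking accumulation points of the projections of $x$, we see that (7) remains valid if some of the $\varphi_i$ are of the form $\varphi_{\sigma,s}$. For such an index,

$$\Phi_i=\min\{2G_i,\ 2H_i,\ (1-\sigma)G_i+(1+\sigma)H_i-s\}.\tag{9}$$

*Step 5: (D2).* Suppose that (D2) fails, and take the data from Lemma 3.2. Fix $\sigma\in(-1,1)^J$ and put $\ell_i:=(1-\sigma_i)G_i+(1+\sigma_i)H_i$ for $i\in J$. Then $0<\ell_i(z^k)\to0$.

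For large $k$ and small $\eta>0$, we may therefore choose $\varphi_i:=\varphi_{\sigma_i,s_i}$ with $s_i:=\ell_i(z^k)-\eta$ for $i\in J$, and $\varphi_i:=\varphi^0$ for $i\notin J$. By (4) and (9), $r_\varphi(z^k)\le l\eta$. Thus there is a $y\in X(\varphi)$ with $\|y-z^k\|\le\kappa l\eta$.

If $\eta$ is small enough, then $y\in Z$, and $G_i(y),H_i(y)>0$ for $i\in J$. So (9) gives $\ell_i(y)\le\ell_i(z^k)-\eta$. Take an accumulation point of $(y-z^k)/\eta$ for $\eta\downarrow0$, and then an accumulation point of these vectors for $k\to\infty$. This yields a vector $d$ with

$$\|d\|\le\kappa l,\qquad\nabla\hat c_j(x^*)^Td\le0\ \ (j\in A),\qquad\nabla h(x^*)^Td=0,\qquad\nabla\ell_i(x^*)^Td\le-1\ \ (i\in J).$$

The bound on $d$ does not depend on $\sigma$, so such a $d$ also exists for every $\sigma\in[-1,1]^J$. Choose $\sigma$ with $(a_i,b_i)=w_i(1-\sigma_i,1+\sigma_i)$, where $w_i:=(a_i+b_i)/2$. Multiplying (6) by $d$ gives $0\le-\sum_{i\in J}w_i<0$, a contradiction. $\square$

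As a first consequence, the KKT points required by the method exist.

**Corollary 3.4** *Let DCQ hold at $x^*$, and let $\kappa,\tau,U$ be as in Theorem 3.3. For $0<t\le\tau$, every local minimizer $x\in U$ of $P(t)$ is a KKT point with multipliers of maximum norm at most $\kappa\|\nabla f(x)\|$. If $x^*$ is a strict local minimizer of (1) or (2), then such local minimizers $x(t)$ exist for all small $t$ and can be chosen with $x(t)\to x^*$.*

**Proof.** The first statement follows from (7) and Lemma 2.1. For the second, let $B'$ be a closed ball around $x^*$ in which $x^*$ is the only minimizer of the original problem. Let $x(t)$ minimize $f$ on $X(t)\cap B'$. Then $f(x(t))\le f(x^*)$, and every accumulation point for $t\downarrow0$ is feasible by Lemma 2.3 (b). Hence $x(t)\to x^*$. $\square$

### 3.2 Relation to Other Constraint Qualifications

**Proposition 3.5** *Each of the following conditions implies DCQ at $x^*$.*

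*(a) C-quasinormality holds at $x^*$.*

*(b) For all $S_G,S_H\subseteq I_{00}$, the system*

$$\hat c\le0,\qquad h=0,\qquad G_i\le0\ \ (i\in S_G),\qquad H_i\le0\ \ (i\in S_H)\tag{10}$$

*has a local error bound at $x^*$.*

**Proof.** (a) Suppose that DCQ fails. We first construct a set $J\subseteq I_{00}$, a nonzero solution $(a,b,\xi,\mu)$ of (6) with $a,b,\xi\ge0$, and a sequence $y^k\to x^*$ such that

$$\xi_j>0\Rightarrow\hat c_j(y^k)>0,\qquad\mu_j\ne0\Rightarrow\mu_jh_j(y^k)>0,\qquad i\in J\Rightarrow G_i(y^k),H_i(y^k)>0.\tag{11}$$

If (D1) fails, we use the standard argument, cf. [16]. With $V:=\|(\hat c_+,h)\|$, there are $x^k\to x^*$ such that $\Delta_k:=\operatorname{dist}(x^k,Z)>kV(x^k)$. Solving (8) over $\mathbb R^n$, with $V$ in place of $V_k$, gives points $y^k\notin Z$ with $y^k\to x^*$ and $\nabla V(y^k)\to0$. Let $(\xi,\mu)$ be an accumulation point of the unit vectors $(\hat c(y^k)_+,h(y^k))/V(y^k)$. Then (6) and (11) hold along a subsequence, with $J=\emptyset$ and $A=A(x^*)$.

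If (D2) fails, take the data from Lemma 3.2. Keeping $a$ and $b$ fixed, choose a solution $(\xi,\mu)$ of (6) with $\xi\ge0$ and least Euclidean norm. The KKT conditions of this quadratic program provide an $e\in\mathbb R^n$ with

$$\xi_j=(\nabla\hat c_j(x^*)^Te)_+\quad(j\in A),\qquad\mu=\nabla h(x^*)^Te.$$

Recall that $\hat c_j(z^k)=0$ for $j\in A$, $h(z^k)=0$, and $J(z^k)=J$. Hence $y^k:=z^k+s_ke$ satisfies (11) for large $k$ if $s_k\downarrow0$ fast enough.

In both cases, write the left-hand side of (6) as $D(x^*;\pi)$ by collecting the coefficients of $\nabla g_j$, $\nabla h_j$, $\nabla G_i$ and $\nabla H_i$. By (11), no function $G_i$ or $H_i$ occurs with both signs. So nothing cancels, $\pi\ne0$, and $\{y^k\}$ has the property in Definition 2.5 (c).

It remains to check $\pi\in\mathcal M$. Only functions vanishing at $x^*$ have nonzero coefficients. For $i\in J$, we have $\gamma_i,\nu_i\le0$, and for $i\in I_{00}\setminus J$, we have $\gamma_i,\nu_i\ge0$. In the MPVC case, $\hat c$ contains neither $-G_i$ for any $i$ nor $H_i$ for $i\in I_{0-}$, which gives the additional signs. Hence C-quasinormality fails.

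(b) The choice $S_G=S_H=\emptyset$ is (D1). Suppose that (D2) fails, take the data from Lemma 3.2, and let $S_G$ and $S_H$ be the supports of $a$ and $b$. Put

$$\Lambda:=\sum_{i\in J}(a_iG_i+b_iH_i)+\sum_{j\in A}\xi_j\hat c_j+\mu^Th,\qquad\varrho_k:=\sum_{i\in S_G}G_i(z^k)+\sum_{i\in S_H}H_i(z^k)>0.$$

The residual of (10) at $z^k$ is $\varrho_k$, so there are solutions $y^k$ of (10) with $\|y^k-z^k\|=O(\varrho_k)$. We have $\Lambda(y^k)\le0$ and $\Lambda(z^k)\ge a_{\min}\varrho_k$, where $a_{\min}$ is the least positive entry of $(a,b)$. On the other hand, $\nabla\Lambda(x^*)=0$ by (6). Hence $\Lambda(z^k)-\Lambda(y^k)=o(\varrho_k)$, a contradiction. $\square$

Altogether, we have

$$\text{MPEC-CPLD or MPVC-CPLD}\ \Longrightarrow\ \text{C-quasinormality}\ \Longrightarrow\ \text{DCQ}\ \Longleftrightarrow\ \text{uniform error bound (7)}.$$

Example 4.4 shows that DCQ implies neither C-quasinormality nor AC-regularity.

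## 4 Convergence of Local Regularization for MPECs and MPVCs

### 4.1 Convergence Analysis

From now on, $\theta$ is fixed. Consider a point $x$ together with multipliers $\xi\ge0$, $\mu$, $\delta\ge0$ for the constraints $c\le0$, $h=0$, $\Phi\le0$ of $P(t)$. Define

$$\begin{aligned}
\omega&:=\|\nabla f(x)+\nabla c(x)\xi+\nabla h(x)\mu+\nabla\Phi(x)\delta\|,\\
\varepsilon&:=r_t(x)+\sum_j|\xi_jc_j(x)|+\sum_j|\mu_jh_j(x)|+\sum_i|\delta_i\Phi_i(x)|,\\
M&:=1+\|\xi\|_1+\|\mu\|_1+\|\delta\|_1/t .
\end{aligned}$$

KKT points are characterized by $\omega=\varepsilon=0$. For a sequence $(x^k,\xi^k,\mu^k,\delta^k)$ belonging to the problems $P(t_k)$, these quantities carry the index $k$, and $\Phi^k$ denotes the function $\Phi$ of $P(t_k)$. Our stopping test is

$$\omega_k\to0\qquad\text{and}\qquad M_k\varepsilon_k\to0.\tag{12}$$

All quantities in (12) are computable from the output of a solver. Suppose that, for fixed $t_k$, an inner iteration drives $\omega$ and $\varepsilon$ to zero with bounded multiplier estimates. Then it reaches $\max\{\omega,M\varepsilon\}\le1/k$ after finitely many steps.

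We can now state the main result.

**Theorem 4.1** *Let $t_k\downarrow0$, and let $(x^k,\xi^k,\mu^k,\delta^k)$ satisfy (12) with $x^k\to x^*$. Then $x^*$ is feasible. Assume, in addition, one of the following.*

*(a) DCQ holds at $x^*$, and $\varepsilon_k=0$ for all $k$.*

*(b) DCQ holds at $x^*$, and the gradients of $g,h,G,H$ are Lipschitz continuous near $x^*$.*

*(c) AC-regularity holds at $x^*$.*

*Then $x^*$ is C-stationary in the case of the MPEC (1) and T-stationary in the case of the MPVC (2).*

By Proposition 3.5, part (a) contains [8, Theorems 3.4 and 4.12] and [10, Theorem 3.5]. In part (c), the new point is that inexact solutions are admitted.

The proof uses two lemmas. The first one needs no constraint qualification and shows that the weight $M_k$ excludes the wrong signs. Split $\xi^k=(\lambda^k,\rho^{G,k},\rho^{H,k})$ according to $c=(g,-G,-H)$, with $\rho^{G,k}:=0$ in the MPVC case. Let $\alpha_i^k,\beta_i^k$ be the coefficients of $\nabla\Phi_i^k(x^k)$, and put

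$$\gamma_i^k:=\rho_i^{G,k}-\delta_i^k\alpha_i^k,\qquad\nu_i^k:=\rho_i^{H,k}-\delta_i^k\beta_i^k,\qquad\pi^k:=(\lambda^k,\mu^k,\gamma^k,\nu^k).\tag{13}$$

Then $\omega_k=\|\nabla f(x^k)+D(x^k;\pi^k)\|$.

**Lemma 4.2** *If $t_k\downarrow0$, $x^k\to x^*$ and $M_k\varepsilon_k\to0$, then $x^*$ is feasible and $\operatorname{dist}(\pi^k,\mathcal M)\to0$.*

**Proof.** Since $M_k\ge1$, we have $\varepsilon_k\to0$. Feasibility of $x^*$ follows from Lemma 2.3 (b).

The cone $\mathcal M$ is a Cartesian product, so we may consider each index separately. If $c_j(x^*)<0$, then $\xi_j^k\to0$. This settles $\lambda^k$. In the MPVC case, $\gamma^k\le0$ always holds. For the pairs that are not biactive, we argue as follows.

- If $i\in I_{+0}$, then $\beta_i^k=0$ for large $k$, so $\nu_i^k=\rho_i^{H,k}\to0$.
- If $i\in I_{0+}$, then $\alpha_i^k=0$ for large $k$, so $\gamma_i^k=\rho_i^{G,k}\to0$.
- If $i\in I_{0-}\cup I_{+-}$, then $\delta_i^k\to0$ by (4). Hence $\gamma_i^k\to0$ and $\nu_i^k=\rho_i^{H,k}+o(1)$. Here $\rho_i^{H,k}\ge0$, and $\rho_i^{H,k}\to0$ for $i\in I_{+-}$.

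Now let $i\in I_{00}$. We have to exclude that, along a subsequence, $\gamma_i^k$ and $\nu_i^k$ have opposite signs and moduli at least some $\eta>0$. Suppose that $\nu_i^k\ge\eta$ and $\gamma_i^k\le-\eta$. The other case occurs only for MPECs and is symmetric.

We drop the indices $i$ and $k$. By (13),

$$\rho^H\ge\eta+\delta\beta,\qquad\delta\alpha\ge\eta,\qquad\text{and hence}\quad\delta\ge\eta/2 .$$

The definition of $\varepsilon$ gives $|H(x)|\le\varepsilon/\rho^H$ and $|\Phi(x)|\le\varepsilon/\delta$. Lemma 2.3 (c) therefore yields

$$\alpha^2\le\frac{2\Theta\varepsilon}t\Big(\frac2{\rho^H}+\frac1\delta\Big).\tag{14}$$

Since $\delta\varepsilon/t\le M\varepsilon\to0$ and $\delta\ge\eta/2$, we have $\varepsilon/t\to0$. So (14) shows $\alpha\to0$. Thus eventually $\beta=2-\alpha\ge1$ and $\rho^H\ge\delta$. Using (14) once more, we get

$$\eta^2\le\delta^2\alpha^2\le6\Theta\,\frac{\delta\varepsilon}t\le6\Theta M\varepsilon\to0,$$

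a contradiction. $\square$

Under DCQ, the given multipliers may still be unbounded. The second lemma replaces them by bounded ones at nearby feasible points.

**Lemma 4.3** *In cases (a) and (b) of Theorem 4.1, there are, for all large $k$, points $y^k\in X(t_k)$ with $y^k\to x^*$ and a bounded sequence of multipliers for $P(t_k)$ at $y^k$ whose residuals satisfy $\tilde\varepsilon_k=0$ and $\tilde\omega_k\to0$.*

**Proof.** Let $\kappa,\tau,U$ be as in Theorem 3.3. Put

$$\Lambda_k:=(\xi^k)^Tc+(\mu^k)^Th+(\delta^k)^T\Phi^k,\qquad v^k:=\nabla\Lambda_k(x^k).$$

By (12), $v^k\to-\nabla f(x^*)$. It suffices to find $y^k\in X(t_k)$ and $\tilde v^k$ with

$$y^k\to x^*,\qquad\tilde v^k\in\mathcal T_{X(t_k)}(y^k)^\circ,\qquad\tilde v^k\to-\nabla f(x^*).\tag{15}$$

Indeed, by (7) and Lemma 2.1, $\tilde v^k$ is then represented by exactly complementary multipliers of maximum norm at most $\kappa\|\tilde v^k\|$.

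In case (a), (15) holds with $y^k:=x^k$ and $\tilde v^k:=v^k$.

In case (b), let $B'\subseteq U$ be a closed ball around $x^*$ on which the constraint gradients are Lipschitz continuous. By Lemma 2.3 (a), $\nabla\Phi_i^k$ has a Lipschitz constant of order $1/t_k$ on $B'$. Hence there is a $C>0$, independent of $k$, such that $\nabla\Lambda_k$ has Lipschitz constant $2CM_k$ on $B'$.

We have $\Lambda_k(x^k)\ge-\varepsilon_k$, and $\Lambda_k\le0$ on $X(t_k)$. For large $k$ and all $y\in X(t_k)\cap B'$, it follows that

$$0\ge\Lambda_k(y)\ge-\varepsilon_k+(v^k)^T(y-x^k)-CM_k\|y-x^k\|^2 .$$

On this set, the function

$$Q_k(y):=-(v^k)^T(y-x^k)+2CM_k\|y-x^k\|^2$$

therefore satisfies

$$Q_k(y)\ge-\varepsilon_k+CM_k\|y-x^k\|^2.\tag{16}$$

Let $y^k$ minimize $Q_k$ on the compact set $X(t_k)\cap B'$, which contains $x^*$. By (7), this set also contains a point within distance $\kappa\varepsilon_k$ of $x^k$ for large $k$. Hence

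$$Q_k(y^k)\le\kappa\|v^k\|\varepsilon_k+2C\kappa^2M_k\varepsilon_k^2=O(\varepsilon_k).$$

Together with (16), this gives

$$\big(M_k\|y^k-x^k\|\big)^2=O(M_k\varepsilon_k)\to0 .$$

In particular, $y^k\to x^*$. So $y^k$ eventually lies in the interior of $B'$ and is a local minimizer of $Q_k$ on $X(t_k)$. Thus (15) holds with
$$\tilde v^k:=-\nabla Q_k(y^k)=v^k-4CM_k(y^k-x^k).\qquad\square$$

**Proof of Theorem 4.1.** Feasibility is part of Lemma 4.2.

In cases (a) and (b), apply Lemma 4.2 to the sequence from Lemma 4.3. The corresponding vectors (13) are bounded, so they have an accumulation point $\pi\in\mathcal M$. Since $\tilde\omega_k\to0$, we obtain $\nabla f(x^*)+D(x^*;\pi)=0$.

In case (c), Lemma 4.2 provides $\bar\pi^k\in\mathcal M$ with $\bar\pi^k-\pi^k\to0$. Then $D(x^k;\bar\pi^k)\in K(x^k)$ and $D(x^k;\bar\pi^k)\to-\nabla f(x^*)$. AC-regularity gives $-\nabla f(x^*)\in K(x^*)$. $\square$

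### 4.2 Examples

Each example can be read as an MPEC or as an MPVC, with $l=1$ and $x^*=0$. Except in Example 4.6, we take $G(x)=x_1$ and $H(x)=x_2$.

Let $u_0\in(-1,1)$ be the zero of $\theta'$, and put

$$a_0:=\tfrac12(\theta(u_0)+u_0)>0,\qquad b_0:=\tfrac12(\theta(u_0)-u_0)>0 .$$

At $(G,H)=(a_0t,b_0t)$, we have $\Phi=0$ and $\alpha=\beta=1$.

The first example is covered by DCQ but by none of the conditions in Definition 2.5.

**Example 4.4** In $\mathbb R^3$, let

$$f(x)=-x_1-x_2+x_3,\qquad g_1(x)=-x_3,\qquad g_2(x)=x_3-x_1^2x_2 .$$

To verify (D1), replace $x_2$ (and, for the MPEC, $x_1$) by its positive part, and then project $x_3$ onto $[0,x_1^2x_2]$. This moves $x$ into $Z$ by a distance $O(r_Z(x))$. If $J(x)\ne\emptyset$, then only $g_1$ and $g_2$ can be active, and $d=(-1,-1,0)$ solves the system in (D2). So DCQ holds.

C-quasinormality, and hence the tailored CPLD, fails: take $\lambda=(1,1)$, $\gamma=\nu=0$, and the points $(s,-2s,-s^3)$ with $s\downarrow0$.

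AC-regularity fails as well. At $x=(s,-s/2,0)$, we have
$$s^{-2}\big(\nabla g_1(x)+\nabla g_2(x)\big)=(1,-1,0)\in K(x),$$
whereas the first two components of any vector in $K(x^*)$ have a nonnegative product.

The points $(a_0t,b_0t,0)$ are KKT points of $P(t)$ with $\lambda=(1,0)$ and $\delta=1$. At their limit, necessarily $\gamma=\nu=-1$. Hence the conclusion of Theorem 4.1 cannot be strengthened to M-stationarity, which would require $\gamma\nu=0$ or $\gamma,\nu>0$. $\Diamond$

Neither part of DCQ can be omitted, even for exact KKT points and polynomial data.

**Example 4.5** Let $f(x)=x_3$ in $\mathbb R^3$.

(i) Let $g(x)=-x_1x_2(x_1+x_2+x_3)$. Then (D2) holds, because $\nabla g(0)=0$. The points $(a_0t,b_0t,-(a_0+b_0)t)$ are KKT points of $P(t)$ with $\lambda=1/(x_1x_2)$ and $\delta=1$.

(ii) Let $g(x)=x_3^2-x_1-x_2$. Then (D1) holds, because the system defining $Z$ satisfies the Mangasarian-Fromovitz condition. The points $\big(a_0t,b_0t,-\sqrt{(a_0+b_0)t}\big)$ are KKT points of $P(t)$ with $\lambda=\delta=1/(2|x_3|)$.

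In both cases, the third component of every constraint gradient vanishes at the limit $x^*=0$. So $x^*$ is not even weakly stationary. $\Diamond$

The theorem depends on the regularization being local.

**Example 4.6** In $\mathbb R^2$, let $f(x)=x_2$, $g(x)=-x_1(x_1+x_2)$, $G(x)=1$ and $H(x)=x_1$. Here $I_{00}=\emptyset$, $Z=\{x\mid x_1=0\}$, and $|x_1|\le r_Z(x)$. So DCQ holds.

For the global regularization $GH\le t$, the point $(t,-t)$ is a KKT point, with multiplier $1/t$ for $g$ and multiplier $1$ for the relaxed constraint. Its limit is not weakly stationary. Thus Theorem 4.1 (a) is false for the global method. $\Diamond$

Finally, we examine the test (12). The mechanism in part (ii) is the cancellation of multipliers observed in [13].

**Example 4.7** In $\mathbb R^2$, let $f(x)=\eta(x_2-x_1)$ with $\eta>0$, and let there be no constraints $g,h$. The gradients of $G$ and $H$ are constant and linearly independent, so DCQ and AC-regularity hold. The unique multipliers at the origin are $\gamma=-\eta$ and $\nu=\eta$. Hence the origin is neither C- nor T-stationary.

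For $0<s\le1$, consider the feasible point $x=((1-s)t,0)$ of $P(t)$ with

$$\delta=\eta/\alpha,\qquad\rho^G=0,\qquad\rho^H=\eta+\delta\beta,\qquad\text{where }\alpha=1-\theta'(1-s).$$

Then $\omega=0$ and $\varepsilon=\delta t\big(\theta(1-s)-(1-s)\big)$. These points tend to the origin as $t\downarrow0$.

(i) For $s=1$, we get
$$M\varepsilon\to\frac{\eta^2\theta(0)}{(1-\theta'(0))^2}\qquad(t\downarrow0).$$
Since $\eta$ is arbitrary, $M_k\varepsilon_k\to0$ cannot be replaced by $\limsup M_k\varepsilon_k\le C$ for any fixed $C>0$.

(ii) Given $\zeta\in[0,1)$, choose $q>2$ with $\zeta(q-1)<1$. Let $\theta$ be the even regularization function whose second derivative is a multiple of $(1-u^2)^{q-2}$. For fixed $t$ and $s\downarrow0$, the quantities $\alpha$ and $\theta(1-s)-(1-s)$ are of exact order $s^{q-1}$ and $s^q$, respectively. Hence $M$ is of order $s^{1-q}$, $\varepsilon$ is of order $s$, and $M^\zeta\varepsilon\to0$.

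So $M_k^\zeta\varepsilon_k$ can be made smaller than any prescribed sequence of positive tolerances, while the limit remains the origin. No power of $M_k$ below the first therefore works for all regularization functions. $\Diamond$

## 5 Final Remarks

The CPLD assumption in the convergence theory of the local regularization method can be replaced by DCQ, which characterizes the uniform error bound (7). The loss of C- and T-stationarity under inexact solves can be avoided without changing the subproblems. It suffices to use the stopping test (12), together with either AC-regularity or DCQ and locally Lipschitz constraint gradients.

We have shown that DCQ is necessary for (7). We do not claim that it is necessary for the convergence statement itself, or for an error bound with one fixed regularization function. Example 4.7 establishes the exponent of $M_k$ as optimal over the class of all regularization functions. The best exponent for a particular $\theta$, such as the polynomial and trigonometric ones of [19], is not determined here.
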